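\documentclass[journal,comsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pe}{P_{\mathrm{error}}}

\begin{document}
\title{On Extremality of Binary Asymmetric Channels regarding the Maximum Likelihood Decoding of Every Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a memoryless channel with binary input, finite output alphabet and positive capacity, and let $B$ be the binary asymmetric channel with the same capacity and the same optimal input distribution. We prove that there is a constant $K$, depending only on $W$, such that the maximum likelihood block error probability of every code on $W$ is at most $K$ times its error probability on $B$. There is no condition on the length, rate, distance or structure of the code, and no gap between the two capacities. In particular, up to a constant factor depending on the channel, the binary symmetric channel is the worst finite-output symmetric channel of its capacity for every code. The comparison previously known in this case loses a factor equal to the block length.
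\end{abstract}

\section{Introduction}\label{SecIntro}

We write $BAC(p,q)$, with $p+q<1$, for the memoryless binary channel that turns $0$ into $1$ with probability $p$ and $1$ into $0$ with probability $q$. The case $p=q$ is the binary symmetric channel (BSC). All channels in this paper are memoryless, with input alphabet $\{0,1\}$ and a finite output alphabet. For a code $\Code\subseteq\{0,1\}^n$ with equiprobable codewords, the error probability of maximum likelihood decoding (MLD) on a channel $W$ is
$$\Pe(\Code,W)=1-\frac{1}{|\Code|}\sum_{y}\max_{x\in\Code}W^n(y|x).$$

Qureshi, Costa, Rodrigues and Firer \cite{QCRF} determined when two BACs have the same ML decoder for every code of length $n$. One of their aims was to reduce the study of $\Pe(\Code,W)$ over a large family of channels to a smaller family, in a way that does not depend on the code. In this work we give such a reduction for all binary-input channels. We compare error probabilities instead of decoders, and the smaller family turns out to be that of the BACs. Our main result (Theorem \ref{Main}) states that for every $W$ of positive capacity there are a BAC $B$ \emph{of the same capacity} and a constant $K=K(W)$ with
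\begin{equation}\label{EqMain}
\Pe(\Code,W)\leq K\,\Pe(\Code,B)\qquad\text{for all $n$ and all }\Code\subseteq\{0,1\}^n .
\end{equation}

The earlier results closest to (\ref{EqMain}) come from the order of K\"orner and Marton \cite{KM}. A channel $W$ is \emph{more capable} than $V$ if $I(P,W)\geq I(P,V)$ for every input distribution $P$. They showed that a good code for $V$ then has a subcode of almost the same rate that is good for $W$. For the whole code, \c{S}a\c{s}o\u{g}lu \cite[Ch.~7]{Sas} proved
\begin{equation}\label{EqSas}
\Pe(\Code,W)\leq n\,\Pe(\Code,V)+h_2\big(\Pe(\Code,V)\big),
\end{equation}
where $h_2$ is the binary entropy (see also \cite[Prop.~8]{SR}). Every symmetric channel is more capable than the BSC of the same capacity \cite{GNSW}, so (\ref{EqSas}) transfers codes from the BSC to these channels, provided that their error probability is $o(1/n)$. Pfister and Reeves \cite{PR} meet this condition for linear codes of distance $\omega(\ln n)$ by allowing a gap in capacity. A quantitative form of the order is studied in \cite{KH}. For linear codes on a symmetric channel $W$, the error probability was recently bounded by that on the erasure channel with the same Bhattacharyya parameter \cite{Bha}, whose capacity is in general smaller than that of $W$. Extremal properties of the BSC for Gallager's function and R\'enyi information are given in \cite{GLM,Als,Hir}. The BSC is not extremal once asymmetric channels are allowed \cite{HS}.

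Inequality (\ref{EqMain}) has two consequences that are out of reach of (\ref{EqSas}).
\begin{enumerate}
\item It applies at a fixed small error probability, however long the code is. A bound obtained on $B$ holds, up to the factor $K$, for the same code on $W$, with no loss in rate. This includes codes whose rate is within $O(1/\sqrt n)$ of capacity.
\item The BACs form a complete family of test channels. A sequence of codes has vanishing error probability on all channels with $I(P,W)\geq R$ if and only if it does on the BACs among them (Corollary \ref{CorUniv}).
\end{enumerate}

The factor $n$ in (\ref{EqSas}) arises because the more capable order compares conditional entropies, and a single decoding failure can carry an unbounded amount of entropy. We use instead that the information density of $B$ has a larger variance than that of $W$. A mixed norm of the decoder's logarithmic loss turns this surplus of variance into a robustness property of list decoding. This property then allows us to compare truncated Gallager functions on a geometric sequence of sets of coordinates.

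The rest of the paper has three parts. In Section \ref{SecTangent} we construct the channel $B$ and obtain three single-letter inequalities between $W$ and $B$. In Section \ref{SecCompare} we show that these inequalities imply (\ref{EqMain}). In Section \ref{SecRemarks} we show that $B$ is the only possible choice and discuss the constant $K$. Three auxiliary lemmas are proved in the Appendix.

\section{Tangent channels}\label{SecTangent}

Logarithms are natural. For a channel $U$ and an input distribution $P$, let $PU$ be the output distribution and $\iota^U_P(a,y)=\ln\big(U(y|a)/PU(y)\big)$ the information density, whose mean is $I(P,U)$. We fix a distribution $P^*$ with $m=P^*(1)\in(0,1)$ and put
$$v(P)=P(0)P(1),\qquad \Delta(P)=v(P)\,(P(1)-m)^2,\qquad \sigma_U(a)=\sum_y U(y|a)\,\iota^U_{P^*}(a,y)^2 .$$

\begin{definition}
Two channels $W$ and $V$ are \emph{tangent} at $P^*$ if $D(W(\cdot|a)\|P^*W)=D(V(\cdot|a)\|P^*V)$ for $a=0,1$.
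\end{definition}

Tangent channels satisfy $I(P^*,W)=I(P^*,V)$. Recall that $P^*$ achieves capacity exactly when the two divergences of the channel are equal, and then both equal the capacity. Hence, if $P^*$ is optimal for $W$, tangency means that $V$ has the same capacity and the same optimal input distribution.

Let $\mu_U$ be the law of the posterior probability of the input $1$ when $P^*$ is sent through $U$. It is a law on $[0,1]$ with mean $m$, and for every $F$ homogeneous of degree one,
$$\sum_y F\big(U(y|0),U(y|1)\big)=\int F\Big(\frac{1-t}{1-m},\frac tm\Big)\,d\mu_U(t).$$
Channels with the same $\mu_U$ differ only by splitting or merging outputs with equal likelihood ratios, so they give every code the same error probability. The BACs correspond to the laws with two atoms $s_0<m<s_1$, and $p,q>0$ means that both atoms lie in $(0,1)$.

To a pair $(W,V)$ we attach the bounded continuous function
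$$\omega(t)=\frac{1}{t(1-t)}\int (s-t)_+\,d(\mu_V-\mu_W)(s),\qquad 0<t<1,$$
which vanishes identically only if $\mu_V=\mu_W$. Let $g$ be continuous on $[0,1]$ and smooth on $(0,1)$, and suppose that $u_g(t)=-t(1-t)g''(t)$ is integrable. Then $g(s)$ differs by an affine function from $\int_0^1 g''(t)\,[(s-t)_+-s(1-t)]\,dt$, and therefore
\begin{equation}\label{EqOmega}
\int g\,d(\mu_V-\mu_W)=-\int_0^1u_g(t)\,\omega(t)\,dt .
\end{equation}
Take $g=t\ln t$ and $g=(1-t)\ln(1-t)$. We see that $I(P^*,W)=I(P^*,V)$ if and only if $\int\omega=0$, and that the channels are tangent if and only if $\int\omega=\int t\omega=0$. The next two lemmas use the classical sign-change argument from the theory of Tchebycheff systems \cite{KS}.

\begin{lemma}\label{LemExist}
Let $W$ have positive capacity. There is a BAC tangent to $W$ at $P^*$. If $V=BAC(p,q)$ is any such channel and $\mu_V\neq\mu_W$, then $p,q>0$ and $\{\omega>0\}=(t_1,t_2)$ for some $0<t_1<t_2<1$.
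\end{lemma}

\begin{proof}
Let $V$ be a BAC with atoms $s_0<m<s_1$ such that $\mu_V\neq\mu_W$ and $\int\omega=0$. The function $t(1-t)\omega(t)$ vanishes at $0$ and $1$ and is concave on $[s_0,s_1]$. Outside $(s_0,s_1)$ it is nonpositive by Jensen's inequality, because there $\int(s-t)_+d\mu_V=(m-t)_+$. Hence $\{\omega>0\}$ is a nonempty interval $(t_1,t_2)\subseteq[s_0,s_1]$. If $s_0=0$, concavity gives $t_1=0$, and so $\int t\omega=\int(t-t_2)\omega<0$. In the same way, $s_1=1$ gives $\int t\omega>0$. This proves the second assertion.

The first assertion is clear if $\mu_W$ has two atoms, so assume that it has at least three. The mutual information $I(s_0,s_1)$ of a BAC under $P^*$ is continuous, strictly decreasing in $s_0$ and strictly increasing in $s_1$. It tends to $0$ when either atom tends to $m$, and $0<I(P^*,W)<I(0,1)$. Choose $\bar s\in(0,m)$ with $I(\bar s,1)=I(P^*,W)$. For each $s_0\in[0,\bar s]$ there is a unique $s_1\in(m,1]$ with $I(s_0,s_1)=I(P^*,W)$, and it depends continuously on $s_0$. Along this curve $\int t\omega$ is continuous, negative at $s_0=0$ and positive at $s_0=\bar s$. Thus it has a zero.
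\end{proof}

For $\rho\in(0,1)$ and $\alpha=1/(1+\rho)$ we use Gallager's function \cite{Gal} in the form
$$G_\rho(P,U)=\sum_y\Big(\sum_aP(a)U(y|a)^\alpha\Big)^{1/\alpha}\leq 1 .$$
We denote by $V^*_\beta$ the channel that reveals its input with probability $\beta$ and otherwise acts as $V$. The receiver knows which case occurred.

\begin{definition}
The pair $(W,V)$ is \emph{admissible} if all transition probabilities of $V$ are positive and, for some $P^*$, the following conditions hold.
\begin{itemize}
\item[(A1)] There is $c>0$ with $I(P,W)-I(P,V)\geq c\,\Delta(P)$ for all $P$.
\item[(A2)] $\sigma_W(a)<\sigma_V(a)$ for $a=0,1$.
\item[(A3)] For each $\rho\in(0,1)$ there is $\beta\in(0,1)$ with $G_\rho(P,W)\leq G_\rho(P,V^*_\beta)$ for all $P$.
\end{itemize}
\end{definition}

Condition (A2) forces the two rows of $V$ to be different.

\begin{lemma}\label{LemAdm}
Suppose that $V$ has positive transition probabilities and is tangent to $W$ at $P^*$, and that $\{\omega>0\}=(t_1,t_2)$ with $0<t_1<t_2<1$. Then $(W,V)$ is admissible.
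\end{lemma}

\begin{proof}
Let $u$ be convex and integrable on $(0,1)$, and let $\bar u$ be the affine function equal to $u$ at $t_1$ and $t_2$. Then $(u-\bar u)\omega\leq0$ and $\int\bar u\omega=0$. Hence
\begin{equation}\label{EqSign}
-\int u\,\omega\geq0,\quad\text{with strict inequality if $u$ is strictly convex.}
\end{equation}

\emph{Condition (A1).} We may assume $v(P)>0$. Put $r=P(1)/m$, $s=P(0)/(1-m)$ and $\phi(x)=x\ln x$. The conditional entropy of the input given the output of $U$ is $\int g\,d\mu_U$, where $g(t)=\phi(rt+s(1-t))-\phi(rt)-\phi(s(1-t))$. A direct calculation gives
$$u_g(t)=\frac{rs}{rt+s(1-t)},\qquad u_g''(t)=\frac{2rs(r-s)^2}{(rt+s(1-t))^3}\geq 2c'\Delta(P),$$
with $c'>0$ depending only on $m$. Apply (\ref{EqSign}) to the convex function $u_g-c'\Delta(P)t^2$. By (\ref{EqOmega}) we obtain (A1) with $c=-c'\int t^2\omega>0$.

\emph{Condition (A2).} We have $\sigma_U(1)=\int g\,d\mu_U$ for $g=(t/m)\ln^2(t/m)$. Here $u_g=-(2/m)(1-t)(1+\ln(t/m))$ is strictly convex, so (\ref{EqOmega}) and (\ref{EqSign}) apply. The case $a=0$ is symmetric.

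\emph{Condition (A3).} If $v(P)>0$, then $G_\rho(P,U)=\int g\,d\mu_U$ with $g=(rt^\alpha+s(1-t)^\alpha)^{1/\alpha}$ for suitable $r,s>0$, and
$$u_g=(1-\alpha)\,rs\,\big(t(1-t)\big)^{\alpha-1}\big(rt^\alpha+s(1-t)^\alpha\big)^{\rho-1}.$$
This function is strictly log-convex, so $G_\rho(P,V)>G_\rho(P,W)$.

At $P(1)=0$ we have $G_\rho(P,U)=1$, and the derivative in $P(1)$ is $\alpha^{-1}\big(\sum_yU(y|0)^{1-\alpha}U(y|1)^\alpha-1\big)$. For $g=t^\alpha(1-t)^{1-\alpha}$, the function $u_g=\alpha(1-\alpha)t^{\alpha-1}(1-t)^{-\alpha}$ is strictly convex. So this derivative is strictly larger for $V$ than for $W$. The endpoint $P(0)=0$ is symmetric. By compactness, there is $\beta\in(0,1)$ with $G_\rho(P,V)-G_\rho(P,W)\geq2\beta v(P)$ for all $P$. Finally, since $\sum_aP(a)^{1+\rho}\geq1-2v(P)$,
$$G_\rho(P,V^*_\beta)=(1-\beta)G_\rho(P,V)+\beta\sum_aP(a)^{1+\rho}\geq G_\rho(P,V)-2\beta v(P),$$
and (A3) follows.
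\end{proof}

\begin{proposition}\label{PropTangent}
If $W$ has positive capacity, exactly one BAC $B$ is tangent to $W$ at $P^*$. Either $\mu_B=\mu_W$, or the pair $(W,B)$ is admissible.
\end{proposition}

\begin{proof}
By Lemmas \ref{LemExist} and \ref{LemAdm}, only uniqueness remains. Two different BACs tangent to $W$ would be tangent to each other. The same lemmas would then give (A2), at $P^*$, in both directions, which is impossible.
\end{proof}

\section{Comparing the error probabilities of every code}\label{SecCompare}

Up to Theorem \ref{ThmAdm}, we fix an admissible pair $(W,V)$ and its distribution $P^*$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $W$, $V$ and $P^*$. They never depend on $n$ or on the code. We put
$$L=\max_{a,a',z}\frac{V(z|a)}{V(z|a')},\qquad J(P)=\frac{v(P)}{v(P^*)},$$
and $\mathrm{Id}$ denotes the noiseless channel. The transmitted codeword $X$ is uniform on the code.

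Since $W$ may have zero entries, we work with truncated information densities. The following lemma is proved in the Appendix.

\begin{lemma}\label{LemScore}
There is a constant $b$ such that the functions $s^U_P=\min\{\iota^U_P,b\}$, for $U\in\{V,W,\mathrm{Id}\}$, have the following properties. Here $\E$ refers to the law $P(a)U(z|a)$.
\begin{itemize}
\item[i)] $|s^U_P|\leq b$ on the support of this law, $s^V_P=\iota^V_P$, and $s^U_{P^*}=\iota^U_{P^*}$.
\item[ii)] $\E s^W_P\geq I(P,V)+c\Delta(P)$, $\ \E s^{\mathrm{Id}}_P\geq I(P,V)+c\,v(P)$, and $I(P,V)\leq Cv(P)$.
\item[iii)] $\E\big(s^U_P-J(P)s^U_{P^*}\big)^2\leq C\Delta(P)$.
\end{itemize}
\end{lemma}

We now introduce the mixed norm. Given $0<\tau\leq\theta\leq1/8$ and an integer $A\geq2$, set
$$M=A/\tau,\qquad k=\theta M\geq A .$$
For a function $\ell\geq0$ on a finite probability space, let $\Gamma(\ell)=\|1+\ell/M\|_k^A$. This is a convex function of $\ell$. We write $\langle\cdot\rangle$ for the expectation after reweighting the space by $(1+\ell/M)^k$. The next lemma is also proved in the Appendix.

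\begin{lemma}\label{LemTaylor}
Let $\ell\geq0$, $\ell+h\geq0$ and $f=h/(M+\ell)$. The first two derivatives of $\Gamma$ at $\ell$ in the direction $h$ are
$$\Gamma'(h)=A\Gamma\langle f\rangle,\qquad\Gamma''(h)=A\Gamma\Big((A-1)\langle f\rangle^2+(k-1)\big(\langle f^2\rangle-\langle f\rangle^2\big)\Big).$$
Moreover,
$$\tfrac12e^{-7\theta\|h\|_\infty}\,\Gamma''(h)\leq\Gamma(\ell+h)-\Gamma(\ell)-\Gamma'(h)\leq\tfrac12e^{7\theta\|h\|_\infty}\,\Gamma''(h).$$
\end{lemma}

\begin{definition}
Let $Y$ be a finite-valued observation of $X$. A \emph{soft decoder} is a function $Q(x|y)\geq0$ with $\sum_{x\in\Code}Q(x|y)\leq1$ for all $y$. Its \emph{loss} is $\ell=-\ln Q(X|Y)$. If $Y$ is split into an \emph{outer} part $Y^{\rm out}$ and an \emph{inner} part, we define
$$\Psi_\tau(Y)=\min_Q\ \E\Big[\Big(\E\big[(1+\ell/M)^k\,\big|\,X,Y^{\rm out}\big]\Big)^{A/k}\Big].$$
\end{definition}

Thus $\Psi_\tau=\min_Q\E\,\Gamma(\ell)$, where $\Gamma$ acts on the inner part. A minimizer exists by compactness. For every $y$ of positive probability, it has total mass one and is positive exactly where $\Pr(x,y)>0$. Let $N(x,y^{\rm out})$ be the conditional $k$-norm of $1+\ell/M$. The partial derivative of $\E\,\Gamma(\ell)$ with respect to $\ell(x,y)$ is
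\begin{equation}\label{EqWeight}
w(x,y)=\Pr(x,y)\,\frac AM\,N(x,y^{\rm out})^{A-k}\,\big(1+\ell(x,y)/M\big)^{k-1}.
\end{equation}
By Lagrange multipliers, a minimizer satisfies
\begin{equation}\label{EqStat}
w(x,y)=w(y)\,Q(x|y),\qquad\text{where } w(y)=\sum_xw(x,y).
\end{equation}

We compare two auxiliary channels. In both, the case that occurs is chosen independently of the input and is included in the outer part of the output.
\begin{itemize}
\item The channel $T_\tau$ depends on parameters $\beta,\gamma\in(0,1)$. With probability $\tau$ it acts as $V^*_\beta$ and this output is inner. With probability $\gamma\tau$ it erases. Otherwise it acts as $W$ and the output is outer.
\item The channel $V^+_\delta$ gives one output of $V$ with probability $1-\delta$, and two independent outputs with probability $\delta$. Everything is outer.
\end{itemize}
We write $\Psi_\tau(U^n)$ when $Y$ is the output of $n$ uses of $U$.

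\begin{lemma}\label{LemReplace}
There is $\theta\in(0,1/8]$ such that for each $\beta\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. For every code, every integer $A\geq2$ and every $\tau\in(0,\theta]$,
$$\Psi_\tau\big(T_\tau^n\big)\leq\Psi_\tau\big((V^+_{\gamma\tau})^n\big).$$
\end{lemma}

\begin{proof}
We change one coordinate at a time, so fix a coordinate $j$. Let $Y$ be the split observation given by all other coordinates. Let $Q_0$ be a minimizer for $Y$, with loss $\ell_0$ and weights $w$. All derivatives below are taken at $\ell_0$. Let $P_y$ be the law of $x_j$ under $Q_0(\cdot|y)$. For a function $\varphi$ of an input distribution, put
$$[\varphi]=\sum_yw(y)\varphi(P_y),$$
and abbreviate $I(\cdot,V)$ by $I_V$.

Let $d(U)$ be the change in $\Psi_\tau$ when the output $z$ of $U$ at coordinate $j$ is added to $Y$. We must show that $d(T_\tau)\leq d(V^+_{\gamma\tau})$. The case that occurs in each of these channels is outer, so $d$ is the corresponding average over the cases. An erasure contributes $0$.

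For a function $h(x,y)$ and $a\in\{0,1\}$, define the nonnegative quadratic forms
$$\HH_a(h)=\E\big[\mathbf 1_{X_j=a}\,\Gamma''(h)\big],\qquad \HH^+_a(h)=\sum_{x,y:\,x_j=a}w(x,y)\frac{k-1}{M+\ell_0(x,y)}\,h(x,y)^2 .$$
By Lemma \ref{LemTaylor}, $\Gamma''(h)$ lies between $A\Gamma(A-1)\langle f^2\rangle$ and $A\Gamma(k-1)\langle f^2\rangle$. Since $(k-1)/(A-1)\leq2\theta/\tau$, we get
\begin{equation}\label{EqForms}
\HH_a(h)\leq\HH_a^+(h)\leq\theta\sum_{x,y:\,x_j=a}w\,h^2,\qquad \HH_a^+(h)\leq\frac{2\theta}{\tau}\,\HH_a(h).
\end{equation}
Let $H_a$ be the value of $\HH_a$ at the function $J(P_y)$, and let $\Omega=H_0+H_1+[\Delta]$.

For a function $h(x,y,z)$, put $\HH^U(h)=\sum_{a,z}U(z|a)\HH_a(h(\cdot,\cdot,z))$. Like any nonnegative quadratic form, it satisfies
\begin{equation}\label{EqCS}
\big|\HH^U(h+h')-\HH^U(h)\big|\leq\sqrt\theta\,\HH^U(h)+\frac{2}{\sqrt\theta}\,\HH^U(h').
\end{equation}
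Write $s^U$ for the function $s^U_{P_y}(x_j,z)$, and decompose it as $J(P_y)s^U_{P^*}(x_j,z)$ plus a remainder. The value of $\HH^U$ at the first term is $\sum_a\sigma_U(a)H_a$. Its value at the remainder is at most $C\theta[\Delta]$, by (\ref{EqStat}), (\ref{EqForms}) and Lemma \ref{LemScore}~iii). Hence
\begin{equation}\label{EqQuad}
\Big|\HH^U(s^U)-\sum_a\sigma_U(a)H_a\Big|\leq C\sqrt\theta\,\Omega\qquad\text{for }U\in\{V,W\}.
\end{equation}
We now estimate $d$ in the four remaining cases.

\emph{An outer output of $W$.} Use the decoder equal to $Q_0e^{s^W}$ on triples $(x,y,z)$ of positive probability, and to zero elsewhere. Its total mass is at most one, because $s^W_P\leq\iota^W_P$. Its loss is $\ell_0-s^W$. By (\ref{EqStat}), the first-order term in Lemma \ref{LemTaylor} has expectation $-[\E s^W_P]$. Lemma \ref{LemScore} and (\ref{EqQuad}) give
\begin{equation}\label{EqW}
d(W)\leq-[I_V]-c[\Delta]+\tfrac12\sum_a\sigma_W(a)H_a+C\sqrt\theta\,\Omega .
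\end{equation}

\emph{An inner output of $V^*_\beta$.} Use the same decoder with $s^{\mathrm{Id}}$ when the input is revealed, and with $s^V$ otherwise. Call this function $s$. The first-order term has expectation at most $-[I_V]-c\beta[v]$. Now $z$ is part of the space on which $\Gamma$ acts, and the bound $\Gamma''\leq A\Gamma(k-1)\langle f^2\rangle$ gives
$$\E\,\Gamma''(s)\leq\sum_{a,z}V^*_\beta(z|a)\,\HH_a^+\big(s(\cdot,\cdot,z)\big)\leq2b^2\sum_a\HH_a^+\big(J(P_y)\big)+C\theta[\Delta].$$
The last step uses the same decomposition as above. By (\ref{EqForms}),
\begin{equation}\label{EqInner}
d(V^*_\beta)\leq-[I_V]-c\beta[v]+C\frac\theta\tau\,\Omega,
\end{equation}
where $c$ and $C$ do not depend on $\beta$.

\emph{Two outer outputs of $V$.} For any outer channel $U$ and any decoder with loss $\ell$, convexity of $\Gamma$ shows that $\E\,\Gamma(\ell)-\E\,\Gamma(\ell_0)$ is at least
\begin{equation}\label{EqFirst}
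\sum_yw(y)\sum_{x,z}Q_0(x|y)U(z|x_j)\big(\ell(x,y,z)-\ell_0(x,y)\big).
\end{equation}
This expression is smallest for the Bayes update of $Q_0$, where it equals $-[I(\cdot,U)]$. Two outputs give at most twice the information of one, so
\begin{equation}\label{EqTwo}
d(V\times V)\geq-2[I_V].
\end{equation}

\emph{One outer output of $V$.} Here we need the second-order term. Let $Q$ be a minimizer for $(Y,z)$, with loss $\ell=\ell_0+h$. Since $V$ has positive entries, $Q(\cdot|y,z)$ and $Q_0(\cdot|y)$ have the same support, and $\Lambda=\|h\|_\infty$ is finite on it.

We first bound $\Lambda$. In passing from $\ell_0$ to $\ell$, both $\ln(1+\ell/M)$ and $\ln N$ change by at most $\Lambda/M$. By (\ref{EqWeight}) and (\ref{EqStat}), the ratio $Q(x|y,z)/Q_0(x|y)$, as a function of $x$, is therefore proportional to $V(z|x_j)$ times a factor in $[e^{-2\theta\Lambda},e^{2\theta\Lambda}]$. Both decoders have mass one, so $\Lambda\leq\ln L+4\theta\Lambda$. Thus $\Lambda\leq2\ln L$.

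Write $h=-s^V+g$, so that $|g|\leq3\ln L$, and let $\|g\|^2=\sum_{x,y,z}w(x,y)V(z|x_j)g^2$. The identity $\sum_xQ(x|y,z)=1$ gives $\sum_{x,z}Q_0(x|y)V(z|x_j)e^{-g}=1$. Hence (\ref{EqFirst}) equals
$$-[I_V]+\sum_{x,y,z}w(x,y)V(z|x_j)\,(g+e^{-g}-1)\geq-[I_V]+c\|g\|^2 .$$
By Lemma \ref{LemTaylor}, the remaining term is at least $\frac12e^{-14\theta\ln L}\HH^V(h)$. By (\ref{EqCS}) and (\ref{EqForms}),
$$\HH^V(h)\geq(1-\sqrt\theta)\,\HH^V(s^V)-2\sqrt\theta\,\|g\|^2 .$$
For small $\theta$ the total coefficient of $\|g\|^2$ is positive. Using (\ref{EqQuad}), we obtain
\begin{equation}\label{EqV}
d(V)\geq-[I_V]+\tfrac12\sum_a\sigma_V(a)H_a-C\sqrt\theta\,\Omega .
\end{equation}

\emph{Conclusion.} Average (\ref{EqW}) and (\ref{EqInner}) with weights $1-\tau-\gamma\tau$ and $\tau$. Average (\ref{EqV}) and (\ref{EqTwo}) with weights $1-\gamma\tau$ and $\gamma\tau$. Since $\tau\leq\theta$, subtraction gives
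$$d(T_\tau)-d(V^+_{\gamma\tau})\leq\tau\big(2\gamma[I_V]-c\beta[v]\big)-c[\Delta]-\tfrac12\sum_a\big(\sigma_V(a)-\sigma_W(a)\big)H_a+C\sqrt\theta\,\Omega .$$
By (A2), the last three terms have a nonpositive sum when $\theta$ is small, independently of $\beta$ and $\gamma$. Since $I_V\leq Cv$, the first term is nonpositive when $\gamma$ is a small multiple of $\beta$.
\end{proof}

We next bound the right side of Lemma \ref{LemReplace}, simultaneously at all scales. For a given code, let $\lambda_\delta=-\ln\Pr(X|Y)$, where $Y$ is the output of $(V^+_\delta)^n$. The proof of the following lemma, based on the Efron--Stein inequality, is in the Appendix.

\begin{lemma}\label{LemLooks}
Suppose that $0<\varepsilon=\Pe(\Code,V)\leq1/64$. There is a subcode $\Code'$ with $|\Code'|\geq(1-2\sqrt\varepsilon)|\Code|$ and the following property. For every integer $r\geq1$, every $\gamma\in(0,1)$ and every finite geometric sequence $(\delta_i)$ in $(0,1]$ of ratio $1+\gamma$, the code $\Code'$ satisfies
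$$\sum_i\E\,(\delta_i\lambda_{\delta_i})^r\leq C_{r,\gamma}\,\varepsilon^{1/4},$$
where $C_{r,\gamma}$ depends only on $r$, $\gamma$ and $V$.
\end{lemma}

The channel $T_\tau$ is not $W$, since it sometimes reveals the input. The next lemma removes this help, using all the values of $\tau$ together.

\begin{lemma}\label{LemHalf}
There is $\varepsilon_0\in(0,1)$ such that every code with $\Pe(\Code,V)\leq\varepsilon_0$ has $\Pe(\Code,W)\leq1/2$.
\end{lemma}

\begin{proof}
We choose the constants in the following order. Take $\theta$ from Lemma \ref{LemReplace}, and put $\kappa=(\theta\ln2)/2$ and $\rho=\kappa/8$. Take $\beta$ from (A3), and then $\gamma$ from Lemma \ref{LemReplace}. Finally, take an integer $A\geq2$ so large that
\begin{equation}\label{EqA}
\prod_{i\geq0}\Big(1+3e^{-\kappa A(1+\gamma)^i/2}\Big)\leq1+\frac{\rho}{20}.
\end{equation}
Let $\varepsilon=\Pe(\Code,V)\leq1/64$. We may assume $|\Code|\geq2$, so that $\varepsilon>0$. From now on $X$ is uniform on the subcode $\Code'$ of Lemma \ref{LemLooks}.

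\emph{Batches.} Fix an integer $S\geq2$, and put $\tau_i=\theta(1+\gamma)^{i-S}$ and $M_i=A/\tau_i$ for $1\leq i\leq S$. Assign the coordinates independently to batches. A coordinate goes to batch $0$ with probability $\tau_1$, to batch $i\in\{1,\dots,S\}$ with probability $\gamma\tau_i$, and otherwise to batch $S+1$. Its batch number is then smaller than $i$ with probability $\tau_i$. Each coordinate of $X$ is sent independently through both $W$ and $V^*_\beta$.

Let $O_i$ consist of the batch numbers, the outputs of $V^*_\beta$ in the batches below $i$, and the outputs of $W$ in all other batches. Let $O_i^-$ be $O_i$ without the outputs of batch $i$. Note that $O_i^-$ is part of both $O_i$ and $O_{i+1}$.

The observation $O_i^-$ contains an output of $T_{\tau_i}^n$, in which batch $i$ is erased. Let $Q_i$ be a minimizer of $\Psi_{\tau_i}(T_{\tau_i}^n)$, let $\ell_i$ be its loss, and let $\psi_i=\Psi_{\tau_i}(T_{\tau_i}^n)-1$. Apply Lemma \ref{LemReplace}, use the posterior as the decoder for $V^+_{\gamma\tau_i}$, and expand the $A$-th power. Lemma \ref{LemLooks} gives
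\begin{equation}\label{EqPsi}
\sum_{i=1}^S\psi_i\leq\sum_{i=1}^S\sum_{r=1}^A\gamma^{-r}\,\E\,(\gamma\tau_i\lambda_{\gamma\tau_i})^r\leq C\varepsilon^{1/4},
\end{equation}
with $C$ independent of $S$.

\emph{Truncation.} Let $\mathcal F_i$ consist of $X$ and the outer part of this output of $T^n_{\tau_i}$. Define the events
$$E_i=\{\ell_i\leq M_i\},\qquad F_i=\big\{\Pr(E_i^c\,|\,\mathcal F_i)\leq e^{-\kappa M_i}\big\}.$$
Outside $F_i$, the conditional norm of order $\theta M_i$ of $1+\ell_i/M_i$ is at least $2e^{-\kappa/\theta}=\sqrt2$, so its $A$-th power is at least $2$. This norm is always at least $1$. Therefore
\begin{equation}\label{EqEvents}
\Pr(F_i^c)\leq\psi_i,\qquad\Pr(F_i\cap E_i^c)\leq e^{-\kappa M_i}.
\end{equation}
Let $\chi_i$ be the indicator of $E_i\cap F_i\cap F_{i+1}\cap\dots\cap F_S$. The only channel outputs on which $F_{i'}$ depends are those of $W$ in the batches above $i'$. Hence $\chi_i$ is a function of $(X,O_i^-)$.

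For an observation $O$ and an indicator $\chi$ that is a function of $(X,O)$, define
$$\Phi(\chi,O)=\min_Q\E\big[\chi\cdot\big(Q(X|O)^{-\rho}-1\big)\big]=\sum_o\Big(\sum_x\big(\chi(x,o)\Pr(x,o)\big)^\alpha\Big)^{1/\alpha}-\E\chi .$$
Here $\alpha=1/(1+\rho)$, and the second equality follows from H\"older's inequality. Put $\Phi_i=\Phi(\chi_i,O_i)$.

\emph{From one batch to the next.} Let $i<S$. The observation $O_{i+1}$ is obtained from $O_i$ by replacing $W$ with $V^*_\beta$ in batch $i$, and $\chi_i$ does not depend on those outputs. Make the replacement one coordinate at a time. With everything else fixed, the sum over the output of that coordinate is a nonnegative multiple of $G_\rho(P,W)$ for some $P$, and it becomes the same multiple of $G_\rho(P,V^*_\beta)$. By (A3),
$$\Phi_i\leq\Phi(\chi_i,O_{i+1}).$$
Let $Q'$ attain $\Phi_{i+1}$, and bound the right side using $Q=(1-e^{-M_i})Q'+e^{-M_i}Q_i$. The event $\{\chi_{i+1}=1\}$ contributes at most $(1+\Phi_{i+1})/(1-e^{-M_i})-1$. The event $\{\chi_i=1,\chi_{i+1}=0\}$ is contained in $E_i\cap F_{i+1}\cap E_{i+1}^c$. On it we have
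$$Q^{-\rho}\leq e^{2\rho M_i}\leq e^{\kappa M_{i+1}/2},$$
so by (\ref{EqEvents}) it contributes at most $e^{-\kappa M_{i+1}/2}$. Consequently
$$1+\Phi_i\leq(1+\Phi_{i+1})\big(1+3e^{-\kappa M_{i+1}/2}\big).$$

At the last batch, $M_S=A/\theta$ is a constant. Using the decoder $Q_S$ and the convexity of $e^{\rho\ell}$ on $[0,M_S]$, we get
$$\Phi_S\leq e^{\rho M_S}\,\E\ell_S/M_S\leq e^{\rho M_S}\psi_S .$$
Now (\ref{EqA}) and (\ref{EqPsi}) give $\Phi_1\leq\rho/20+C\varepsilon^{1/4}$.

\emph{Return to $W$.} Batch $0$ is empty with probability at least $1-n\tau_1$. In that case $O_1$ is the output of $W^n$ together with independent data. A soft decoder gives mass greater than $1/2$ to at most one codeword, so every $Q$ satisfies
$$\Pr\big(Q(X|O_1)\leq1/2\big)\geq\Pe(\Code',W)-n\tau_1 .$$
Since $2^\rho-1\geq\rho/2$, it follows from (\ref{EqPsi}) and (\ref{EqEvents}) that
$$\Pe(\Code',W)\leq n\tau_1+\Pr(\chi_1=0)+\frac{2\Phi_1}{\rho}\leq n\tau_1+e^{-\kappa M_1}+\frac1{10}+C\varepsilon^{1/4}.$$
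The first two terms vanish as $S\to\infty$. Finally, $\Pe(\Code,W)\leq2\sqrt\varepsilon+\Pe(\Code',W)$, because a decoder for $\Code'$ can be used for $\Code$. This is at most $1/2$ when $\varepsilon$ is small enough.
\end{proof}

\begin{theorem}\label{ThmAdm}
If $(W,V)$ is admissible, there is a constant $K$ such that $\Pe(\Code,W)\leq K\,\Pe(\Code,V)$ for every code of every length.
\end{theorem}

\begin{proof}
Take $K=2/\varepsilon_0$ and let $\varepsilon=\Pe(\Code,V)$. The claim is trivial if $|\Code|=1$ or $\varepsilon>\varepsilon_0$. Otherwise let $r=\lfloor\varepsilon_0/\varepsilon\rfloor\geq\varepsilon_0/(2\varepsilon)$. On any channel, the probability of correct ML decoding of the Cartesian power $\Code^r$ is the $r$-th power of that of $\Code$. Thus $\Pe(\Code^r,V)\leq r\varepsilon\leq\varepsilon_0$, and Lemma \ref{LemHalf} gives $(1-\Pe(\Code,W))^r\geq1/2$. Hence $\Pe(\Code,W)\leq(\ln2)/r\leq K\varepsilon$.
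\end{proof}

The main result follows.

\begin{theorem}\label{Main}
Let $W$ be a binary-input memoryless channel with finite output alphabet and positive capacity. Let $0<P^*(1)<1$, and let $B$ be the BAC tangent to $W$ at $P^*$. There is a constant $K=K(W,P^*)$ such that
$$\Pe(\Code,W)\leq K\,\Pe(\Code,B)\qquad\text{for all $n$ and all }\Code\subseteq\{0,1\}^n .$$
In particular, this holds for the BAC with the same capacity and the same optimal input distribution as $W$.
\end{theorem}

\begin{proof}
If $\mu_B=\mu_W$, take $K=1$. Otherwise apply Proposition \ref{PropTangent} and Theorem \ref{ThmAdm}. For the last assertion, let $P^*$ be the optimal input distribution of $W$.
\end{proof}

\begin{corollary}\label{CorBSC}
Let $W$ have positive capacity, achieved by the uniform input; for instance, let $W$ be symmetric. Then $\Pe(\Code,W)\leq K(W)\,\Pe(\Code,BSC(p))$ for every code and every BSC whose capacity is at most that of $W$.
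\end{corollary}

\begin{proof}
The BSC of equal capacity is tangent to $W$ at the uniform distribution. Every BSC of smaller capacity is a degraded version of it.
\end{proof}

\begin{corollary}\label{CorUniv}
Fix $R>0$ and $P$ with $0<P(1)<1$. A sequence of codes has vanishing ML error probability on every binary-input, finite-output channel $W$ with $I(P,W)\geq R$ if and only if it does on every BAC $B$ with $I(P,B)\geq R$.
\end{corollary}

\begin{proof}
The BAC tangent to $W$ at $P$ has $I(P,B)=I(P,W)$, and Theorem \ref{Main} applies to it.
\end{proof}

Theorem \ref{ThmAdm} also gives a bound in the other direction.

\begin{example}
Let $V$ be a symmetric channel with positive transition probabilities and positive capacity. Let $BEC$ and $BSC$ be the erasure channel and the symmetric binary channel of the same capacity. The pair $(BEC,V)$ is tangent at the uniform distribution. The atoms of $\mu_{BEC}$ are $0$, $1/2$ and $1$, so $t(1-t)\omega(t)$ is convex on $[0,1/2]$ and on $[1/2,1]$. It vanishes at $0$ and $1$, and it is negative near these points because $\mu_V$ has no atom there. Since $\int\omega=0$, the set $\{\omega>0\}$ is an interval around $1/2$, and Lemma \ref{LemAdm} applies. Hence, for some $K=K(V)$ and every code,
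$$K^{-1}\,\Pe(\Code,BEC)\leq\Pe(\Code,V)\leq K\,\Pe(\Code,BSC).$$
\end{example}

\section{Further remarks}\label{SecRemarks}

\subsection{The tangent BAC is the only possible choice}

Without a loss of capacity, no other BAC can appear in (\ref{EqMain}). In particular, the BSC cannot be used for a channel whose optimal input is not uniform.

\begin{proposition}
Let $W$ have positive capacity, and let $B'$ be a BAC whose capacity is at least that of $W$. Suppose that $\Pe(\Code,W)\leq K'\,\Pe(\Code,B')$ for some $K'$ and all codes. Then $B'$ is the BAC with the same capacity and optimal input distribution as $W$.
\end{proposition}

\begin{proof}
Let $P'$ be optimal for $B'$. By the coding theorem, there are constant composition codes whose compositions tend to $P'$, whose rates tend to $I(P',B')$, and whose error probabilities on $B'$ tend to zero. Their error probabilities on $W$ also tend to zero, so Fano's inequality gives $I(P',W)\geq I(P',B')$. Thus the capacities are equal and $P'$ is optimal for $W$. The optimal distribution is unique because $I(\cdot,W)$ is strictly concave, and Proposition \ref{PropTangent} completes the proof.
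\end{proof}

\subsection{On the constant $K$}

The constant has to depend on the channel. The erasure channel with the capacity of $BSC(p)$ has erasure probability $h_2(p)$. For the code $\{0,1\}$ of length one, the ratio of their error probabilities is $h_2(p)/(2p)$. This ratio exceeds $1$ for $0<p<1/2$ and is unbounded as $p\to0$.

We have not computed the constant given by the proof, and we expect it to be far from the best one. We do not know whether $K$ can be bounded in terms of $B$ alone. The proof uses the finiteness of the output alphabet, so channels with continuous outputs are not covered. Theorem \ref{ThmAdm} also leaves open whether a constant factor suffices for every more capable pair.

\section*{Appendix}

\noindent{\sf Proof of Lemma \ref{LemScore}.}

Let $u$ be the smallest positive transition probability of the three channels. Take $b>\ln(2/u)$ and $b>-\ln\min_aP^*(a)$. On the support we have $\ln u\leq\iota^U_P(a,z)\leq-\ln P(a)$, and also $|\iota^V_P|\leq\ln(1/u)$. This gives i).

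By symmetry, assume that $P(1)=\epsilon\in(0,1/2]$; the case $\epsilon=0$ is trivial. On the support, $|\iota^U_P(0,z)|\leq C\epsilon$ with $C$ independent of $b$. As $\iota_P^V$ is bounded, this gives $I(P,V)\leq C\epsilon\leq2Cv(P)$.

The value $\iota^U_P(1,z)$ is at most $\ln(2/u)$ if $U(z|0)>0$, and it equals $\ln(1/\epsilon)$ otherwise. So truncation occurs only if $\epsilon<e^{-b}$ and some output has $U(z|0)=0<U(z|1)$. In that case $\E s^U_P\geq(ub-C)\epsilon$, with $C$ independent of $b$. We fix $b$ so large that this is at least $I(P,V)+\epsilon$, which suffices because $\Delta\leq v\leq\epsilon$.

If no truncation occurs, then $\E s^U_P=I(P,U)$. For $U=W$ we use (A1). For $U=\mathrm{Id}$, the difference $I(P,\mathrm{Id})-I(P,V)$ is the conditional entropy of the input given the output of $V$. It is at least $c\,v(P)$, because an output of $V$ changes each input probability by a factor of at most $L$. This proves ii).

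Near $P^*$ there is no truncation, the functions $\iota^U_P$ and $J(P)$ are Lipschitz in $P$, and $J(P^*)=1$. This gives iii) in a neighborhood of $P^*$. Outside it we have $\Delta\geq cv$, while $\E(s^U_P)^2\leq b^2\epsilon+C\epsilon^2\leq Cv$ and $J^2\leq Cv$. \hfill$\square$

\medskip
\noindent{\sf Proof of Lemma \ref{LemTaylor}.}

We differentiate along the segment $\ell+th$, with $f$ and $\langle\cdot\rangle$ evaluated at the current point. Variances and covariances refer to $\langle\cdot\rangle$. We have $f'=-f^2$ and $\langle g\rangle'=\langle g'\rangle+k\Cov(g,f)$ for any $g$. Hence $\Gamma'=A\Gamma\langle f\rangle$ and $\Gamma''=A\Gamma\Sigma$, where $\Sigma=(A-1)\langle f\rangle^2+(k-1)\Var f$. One more differentiation gives
$$\Sigma'=2(A-1)\langle f\rangle\big((k-1)\Var f-\langle f\rangle^2\big)+(k-1)\Big(k\big\langle(f-\langle f\rangle)^3\big\rangle-2\Cov(f,f^2)\Big).$$
Put $\zeta=\|h\|_\infty/M$, so that $|f|\leq\zeta$. The third central moment of $f$ and $\Cov(f,f^2)$ are both at most $2\zeta\Var f$ in absolute value. Since $2\leq A\leq k$, we get $|\Sigma'|\leq6k\zeta\Sigma$. Also $|\Gamma'|\leq k\zeta\Gamma$. Thus $|\Gamma'''|\leq7\theta\|h\|_\infty\Gamma''$ on the whole segment. So $\Gamma''$ stays within a factor $e^{\pm7\theta\|h\|_\infty}$ of its initial value, and Taylor's formula completes the proof. \hfill$\square$

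\medskip
\noindent{\sf Proof of Lemma \ref{LemLooks}.}

We realize all the channels $V^+_\delta$ together. Coordinate $j$ has two independent outputs $Z_j,Z_j'$ of $V$ and an independent label $u_j$, uniform on $[0,1]$. The second output is seen when $u_j\leq\delta$. Then $e^{\lambda_\delta}$ is the sum, over all codewords, of their likelihood ratios with respect to $X$.

Let $\pi_j(\delta)$ be the posterior probability of the set of codewords $x$ with $x_j\neq X_j$. Any change of the triple $(Z_j,Z'_j,u_j)$ multiplies the likelihood ratios of these codewords by a common factor in $[L^{-4},L^4]$, and leaves the others unchanged. Hence it changes $\lambda_\delta$ by at most $C\pi_j(\delta)$, and it changes $\pi_j(\delta)$ by a bounded factor.

Revealing $Z'_j$ adds $\ln(1+\pi_j\xi)$ to $\lambda$, where $\xi=V(Z'_j|1-X_j)/V(Z'_j|X_j)-1$. Given $X$ and the other outputs, $\xi$ has mean zero and variance at least $c$, and $1/L\leq1+\xi\leq L$.

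\emph{The subcode.} For the code $\Code$ we have $\E(1-e^{-\lambda_0})\leq2\varepsilon$, because the sum of the squared posterior probabilities is at least the square of the largest one. Let $\Code'$ be the set of codewords $x$ with $\E[1-e^{-\lambda_0}\,|\,X=x]\leq\sqrt\varepsilon$. By Markov's inequality, $|\Code'|\geq(1-2\sqrt\varepsilon)|\Code|$. Deleting the other codewords can only decrease $\lambda_0$, and from now on we work with $\Code'$.

Given $X$ and the labels, $e^{\lambda_\delta}$ is a martingale in $\delta$, so $1-e^{-\lambda_\delta}$ is a nonnegative supermartingale. Put $\eta=(4\varepsilon)^{1/4}\leq1/2$. The maximal inequality gives
\begin{equation}\label{EqMax}
\Pr\Big(\sup_\delta\lambda_\delta>\eta\,\Big|\,X\Big)\leq\frac{\sqrt\varepsilon}{1-e^{-\eta}}\leq\eta .
\end{equation}
Let $F$ be a random variable that vanishes when $\sup_\delta\lambda_\delta\leq\eta$. By (\ref{EqMax}) and the Cauchy--Schwarz inequality, $\E[F|X]^2\leq\eta\,\E[F^2|X]$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM} bounds the variance of a function of independent variables by half the sum of its mean squared changes under resampling of each variable. Applied given $X$, it yields
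\begin{equation}\label{EqES}
\E F^2\leq2\,\E\Var(F|X)\leq\sum_j\E\big(F-F^{(j)}\big)^2,
\end{equation}
where $F^{(j)}$ is obtained by resampling $(Z_j,Z'_j,u_j)$.

\emph{Decrease in $\delta$.} In the rest of the proof, constants may depend on $r$. Let $\varphi_r(\lambda)=(\lambda+b_r)^r-b_r^r$. The increment $\ln(1+\pi_j\xi)$ has mean at most $-c\pi_j^2$ and absolute value at most $C\pi_j$. If $b_r$ is large enough, Taylor's formula shows that revealing $Z'_j$ decreases $\varphi_r(\lambda)$, on average, by at least $c(1+\lambda)^{r-1}\pi_j^2$. This last expression changes only by a bounded factor according to whether $Z'_j$ is seen. The derivative of $\E\varphi_r(\lambda_\delta)$ in $\delta$ is the sum over $j$ of the mean effects of revealing $Z_j'$. Hence
$$-\frac{d}{d\delta}\E\varphi_r(\lambda_\delta)\geq c\,D_r(\delta),\qquad\text{where } D_r(\delta)=\E\Big[(1+\lambda_\delta)^{r-1}\sum_j\pi_j(\delta)^2\Big].$$
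Put $R_r=\int_0^1\delta^{r-1}\,\E\varphi_r(\lambda_\delta)\,d\delta$. Integration by parts gives
\begin{equation}\label{EqParts}
\int_0^1\delta^rD_r(\delta)\,d\delta\leq CR_r .
\end{equation}

\emph{The first moment.} Let $\bar\lambda=\int_0^1\lambda_\delta\,d\delta$, so that $R_1=\E\bar\lambda$, and let $F=(\bar\lambda-\eta)_+$. Since $0\leq\pi_j\leq1$, we have $(\int_0^1\pi_j\,d\delta)^2\leq2\int_0^1\delta\,\pi_j\,d\delta$. Also $\E\pi_j=2\,\E\pi_j^2$: if the posterior law of $X_j$ is $P$, the conditional means of $\pi_j$ and $\pi_j^2$ are $2v(P)$ and $v(P)$. So (\ref{EqES}) and (\ref{EqParts}) give
$$\E F^2\leq C\sum_j\E\Big(\int_0^1\pi_j\,d\delta\Big)^2\leq C\int_0^1\delta D_1(\delta)\,d\delta\leq CR_1 .$$
By (\ref{EqMax}), $R_1\leq\eta+\E F\leq\eta+\sqrt{C\eta R_1}$. As $R_1$ is finite, $R_1\leq C\eta$.

\emph{Higher moments.} Applying (\ref{EqES}) to $F=(\lambda_\delta-\eta)_+^{(r+1)/2}$ gives $\E\lambda_\delta^{r+1}\leq C(\eta+D_r(\delta))$. Since $\varphi_{r+1}(\lambda)\leq C(\lambda+\lambda^{r+1})$, inequality (\ref{EqParts}) gives $R_{r+1}\leq C(R_1+\eta+R_r)$. By induction, $R_r\leq C\eta$ for every $r$.

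Finally, $\lambda^r\leq\varphi_r(\lambda)$, and $\E\varphi_r(\lambda_\delta)$ is nonincreasing in $\delta$. Therefore
$$\sum_i\E(\delta_i\lambda_{\delta_i})^r\leq C_{r,\gamma}\sum_i\int_{\delta_i/(1+\gamma)}^{\delta_i}\delta^{r-1}\,\E\varphi_r(\lambda_\delta)\,d\delta\leq C_{r,\gamma}R_r,$$
which proves the lemma. \hfill$\square$

\end{document}
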